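# A LINEAR-TIME APPROXIMATION SCHEME FOR BILEVEL THRESHOLDING AT ALL BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel thresholding asks for the best approximation of a vector of length $p$ by one with at most $s_1$ nonzeros, lying in at most $s_2$ groups of a given partition. Hegde's $O(p\log p)$-time algorithm for this problem may exceed the sparsity budget by a factor $1+\gamma$, and it loses a factor $1+1/\gamma$ in squared error. We give a deterministic algorithm that respects both budgets, loses only a factor $1+\varepsilon$, and allows groups of arbitrary sizes. For entries of $O(\log p)$ bits and $\varepsilon\ge p^{-1/5}\log p$, it runs in $O(p)$ time. Under these conditions, a single run handles *all budgets at once*: it produces an implicit list of $O(\varepsilon^{-2}\log p)$ supports that contains a feasible $(1+\varepsilon)$-approximation for every pair $(s_1,s_2)$. For $\varepsilon\le 1/16$, this list size is optimal in the worst case, up to a constant factor. We also extend the method to any fixed number of nested levels of groups, in nearly-linear time for fixed $\varepsilon$.

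## 1. INTRODUCTION

### 1.1. Motivation

When features come in groups, one often wants a model that uses few features and also touches few groups. Penalties such as the Sparse Group Lasso [1] promote this structure indirectly. Hard thresholding methods impose it directly, by repeatedly projecting onto the vectors with at most $s_1$ nonzeros in at most $s_2$ groups.

Xiang, Yang and Ye [2] compute this projection exactly by a dynamic program that takes $O(ps_1s_2)$ time. Hegde [3] reduces the time to $O(p\log p)$ by Lagrangian relaxation, for equal-size groups and entries of $O(\log p)$ bits. His main theorem [3, Theorem 2] gives a support with at most $s_2$ groups and $(1+\gamma)s_1$ coordinates. Its squared error is at most $(1+1/\gamma)\,OPT$, plus a small additive term. Approximate projections have also been developed for overlapping groups [4, 5], and these too enlarge the budgets.

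This leaves two difficulties. First, accuracy is paid for in sparsity: to guarantee a ratio of $1+\varepsilon$, the theorem of [3] must allow $(1+1/\varepsilon)s_1$ nonzeros. Second, the right budgets are rarely known in advance, and each candidate pair $(s_1,s_2)$ requires a new run.

### 1.2. Our contributions

We remove both difficulties. Let $0<\varepsilon\le 1/2$ and $L=\log_2(p/\varepsilon)$. Unless stated otherwise, the entries are integers of $O(L)$ bits. The groups are disjoint and have arbitrary sizes.

1. Our main result (Theorem 1) is a deterministic algorithm with running time $O(p+(L/\varepsilon)^5)$. It builds an implicit list of $O(L/\varepsilon^2)$ supports. For every $(s_1,s_2)$, one of them respects both budgets and has squared error at most $(1+\varepsilon)\,OPT$. For a single pair of budgets, the precision assumption can be dropped in the real-number model (Corollary 1).
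2. For any fixed number $d$ of nested levels, each with its own budget, we obtain the same guarantee from a list of $O(L/\varepsilon^d)$ supports. The running time is $O(pL^{2d+2}/\varepsilon^{2d})$ (Theorem 2).
3. Both list sizes are optimal in the worst case, up to constant factors, when $(\log_2 p)/p\le\varepsilon\le 1/(2d^3)$ (Theorem 3; the bilevel case is $d=2$).

**Table 1.** *Algorithms for bilevel thresholding with entries of $O(\log p)$ bits. The last row assumes $\varepsilon\ge p^{-1/5}\log p$.*

| Algorithm | Squared error | Nonzeros | Budgets per run | Runtime |
|---|---|---|---|---|
| Dynamic program [2] | $OPT$ | $s_1$ | up to $(s_1,s_2)$ | $O(ps_1s_2)$ |
| Lagrangian search [3] | $(1+1/\gamma)OPT$ + additive term | $(1+\gamma)s_1$ | one pair | $O(p\log p)$ |
| Alg. 2 | $(1+\varepsilon)OPT$ | $s_1$ | all pairs | $O(p)$ |

As in [3], the guarantees concern the error of the projection. We make no claim about the convergence of regression methods that use it. We have not optimized constants or run experiments.

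### 1.3. Our techniques

We track the coordinates that are *discarded*. We merge tables of partial solutions along a binary tree and thin out each table after merging. This outline comes from approximation schemes for knapsack [6, 7], and related merging methods have been used for tree sparsity, which has a single budget [8, 9]. We also borrow the use of geometric value classes, sorted internally by size, from work on knapsack with a cardinality constraint [10, 11].

The obstacle is that *two* budgets must hold exactly. The grid method for approximate Pareto sets [12] can keep one criterion exact by retaining the best solution in each cell. In general it cannot do so for two [13]. Treating each value of $s_2$ separately would multiply the table sizes by the number of groups.

We overcome this by measuring a count $z$ of discarded groups by the total weight of the $z$ lightest groups. If two solutions are close in this measure, the one with fewer discarded groups can be *padded* cheaply to match the other. Rounding errors in the count thus become small errors in the objective. The same argument works for any number of levels.

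To reach linear time with two levels, we show that it suffices to discard whole groups together with one of $O(L/\varepsilon)$ prefixes of the sorted coordinates. A single sweep summarizes the groups for all these prefixes. The merging then operates only on the summaries.

## 2. BACKGROUND

Write $[q]=\{1,\dots,q\}$, $w_i=x_i^2$, and $w(X)=\sum_{i\in X}w_i$. Let $\mathcal G_1,\dots,\mathcal G_d$ be partitions of $[p]$, where $d\ge2$ is fixed. We assume that $\mathcal G_1$ consists of the singletons and that each $\mathcal G_\ell$ refines $\mathcal G_{\ell+1}$. The bilevel problem is the case $d=2$, with $n=|\mathcal G_2|$ groups.

Let $\mathbb G_\ell(\Omega)$ be the number of groups of $\mathcal G_\ell$ that meet a support $\Omega$. For nonnegative integer budgets $s=(s_1,\dots,s_d)$, define

$$OPT(s)=\min_{\Omega\subseteq[p]}\ \|x-x_\Omega\|_2^2\quad\text{s.t.}\quad \mathbb G_\ell(\Omega)\le s_\ell\ \text{ for all }\ell. \tag{1}$$

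A list of supports is **$\varepsilon$-complete** if, for every $s$, it contains a feasible support with error at most $(1+\varepsilon)OPT(s)$.

We work with the discarded set $X=[p]\setminus\Omega$. Let $z_\ell(X)$ count the groups of $\mathcal G_\ell$ contained in $X$. Then (1) asks us to minimize $w(X)$ subject to

$$z_\ell(X)\ge|\mathcal G_\ell|-s_\ell\quad\text{for all }\ell. \tag{2}$$

Our algorithms run on a word RAM with words of $\Omega(L)$ bits. They use only that the weights are nonnegative integers of $O(L)$ bits. Deleting zero coordinates, and any groups that become empty, does not change $OPT(s)$. We therefore assume $w_i\ge1$. We use three standard tools: constant-time computation of the leading bit of a word, linear-time selection, and radix sorting. The last sorts $p$ integers of $O(L)$ bits in $O(p+1/\varepsilon)$ time.

**Records.** A *system* consists of a set $J$ of coordinates with positive weights, and families $\mathcal A_1,\dots,\mathcal A_d$. Each family consists of disjoint nonempty subsets of $J$, and $\mathcal A_1$ consists of the singletons.

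A *record* is a tuple $(a;z_1,\dots,z_d)$, made up of a cost and $d$ nonnegative integer counts. It is *valid* if it has a *witness*: a set $X\subseteq J$ with $w(X)\le a$ that contains at least $z_\ell$ members of each $\mathcal A_\ell$. We write $\mathrm{rec}(X)$ for the record listing the exact weight and counts of $X$.

A record $(a;z)$ *$\alpha$-dominates* $(a';z')$ if $a\le\alpha a'$ and $z_\ell\ge z'_\ell$ for every $\ell$. For tables (sets of records) $R$ and $R'$, let $R+R'$ be the table of all pairwise sums. If $R$ and $R'$ are valid for systems on disjoint coordinate sets, then $R+R'$ is valid for their union.

## 3. APPROXIMATE BILEVEL PROJECTION

### 3.1. Padding and trimming

Fix a system. We allow any $d$ here, for later use. Let $C_\ell(z)$ be the total weight of the $z$ lightest members of $\mathcal A_\ell$.

**Lemma 1.** *Suppose $X$ contains at least $z$ members of $\mathcal A_\ell$, and let $z\le z'\le|\mathcal A_\ell|$. Then $w(X)\ge C_\ell(z)$. Moreover, adding the lightest members not contained in $X$, until at least $z'$ members are contained, increases the weight by at most $C_\ell(z')-C_\ell(z)$.*

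*Proof.* The first claim holds because the members are disjoint. For the second, let $X$ contain exactly $y\ge z$ members. We may assume $y<z'$. At least $j$ of the $y+j$ lightest members are not contained in $X$. So the $j$-th member added weighs no more than the $(y+j)$-th lightest. Summing over $j\le z'-y$ bounds the increase by $C_\ell(z')-C_\ell(y)\le C_\ell(z')-C_\ell(z)$. ∎

Algorithm 1 uses this lemma to shrink a table without giving up any count.

> **Algorithm 1** Trimming a table
>
> **function** TRIM$(R,\eta)$
> 1. Output the all-zero record if it belongs to $R$.
> 2. For every other $(a;z)\in R$, set $i=\lfloor\log_2a\rfloor$ and $u=\eta2^i$. Put the record in the cell $\big(i,\lfloor a/u\rfloor,\lfloor C_2(z_2)/u\rfloor,\dots,\lfloor C_d(z_d)/u\rfloor\big)$.
> 3. In each nonempty cell, choose as *leader* a record $(a;z)$ with the largest $z_1$. For $\ell\ge2$, let $\bar z_\ell$ be the largest $\ell$-th count in the cell.
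> 4. For each such cell, output $(a+(d-1)u;\ z_1,\bar z_2,\dots,\bar z_d)$, with a pointer to the leader.

**Lemma 2.** *Let $0<\eta\le1$, and let $R$ consist of valid records with costs in $\{0\}\cup[1,2^{O(L)}]$. Then* TRIM *outputs $O(L\eta^{-d})$ valid records, and every record of $R$ is $(1+d\eta)$-dominated by one of them. Any witness of a leader extends to a witness of the corresponding output record by adding members of $\mathcal A_2,\dots,\mathcal A_d$.*

*Proof.* A valid record of cost zero has an empty witness, so it is the all-zero record. For the other records, Lemma 1 gives $C_\ell(z_\ell)\le a<2^{i+1}$. Hence each of the $O(L)$ values of $i$ contributes $O(\eta^{-d})$ cells.

Take a witness of a leader $(a;z)$ and pad it for $\ell=2,\dots,d$ in turn. Each step adds weight at most $C_\ell(\bar z_\ell)-C_\ell(z_\ell)<u$ and lowers no count. The result is a witness of the output record.

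Finally, let $(a';z')$ lie in the same cell. Its counts are at most those of the output record, and $a+(d-1)u\le a'+du\le(1+d\eta)a'$. ∎

In all our uses, $\eta$ is a power of two, and the nonzero costs are multiples of $2^{-O(L)}$ lying in $[1,2^{O(L)}]$. So Lemma 2 applies and all arithmetic is exact.

### 3.2. Summarizing the input

For the rest of this section, $d=2$. Sort and relabel the coordinates so that $w_1\le\dots\le w_p$. Let $\delta$ be the largest power of two that is at most $\varepsilon/110$.

Let $v_1<v_2<\cdots$ enumerate the numbers $2^i(1+j\delta)$ with integers $i\ge0$ and $0\le j<1/\delta$. Then $v_1=1$ and $v_{t+1}\le(1+\delta)v_t$. Let $K$ be the least power of two with $K\ge1/\delta$ and $v_K\ge w([p])$, so that $K=O(L/\delta)$. For $1\le y\le v_K$, let $\langle y\rangle$ be the least $v_t\ge y$. We have $\langle y\rangle\le(1+\delta)y$, and its index $t$ can be found in constant time.

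Define the set of *cut points*

$$Q=\{0\}\cup\big\{\max\{q\ge0:\ w([q])\le v_t\}\ :\ t\in[K]\big\}.$$

The *residual groups* at $q$ are the nonempty sets $G\setminus[q]$ with $G\in\mathcal G_2$.

**Lemma 3.** *For every $X\subseteq[p]$, there are $q\in Q$ and a union $Y$ of residual groups at $q$ such that $\mathrm{rec}([q]\cup Y)$ $(1+\delta)$-dominates $\mathrm{rec}(X)$.*

*Proof.* Let $U$ be the union of the groups contained in $X$. Replace $X\setminus U$ by the first $|X\setminus U|$ coordinates outside $U$. This does not increase the weight or lower either count. The resulting set has the form $[q^*]\cup U$, and in particular $w([q^*])\le w(X)$.

If $q^*=0$, take $q=0$. Otherwise take the largest $q$ with $w([q])\le\langle w([q^*])\rangle$. Then $q\in Q$, $q\ge q^*$, and $w([q])-w([q^*])\le\delta w(X)$. Set $Y=U\setminus[q]$. ∎

Fix $q\in Q$. A residual group $H$ has *class* $t$ if $\langle w(H)\rangle=v_t$. For the analysis, scale up the weights inside each residual group of class $t$ so that they total exactly $v_t$. The new weights $w'$ satisfy $w\le w'\le(1+\delta)w$.

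Let class $t$ have $n_t$ groups, and let $F_t(z)$ be the sum of the $z$ largest cardinalities among them. Define the *class table*

$$R_{q,t}=\Big\{(zv_t;\ F_t(z),\ z)\ :\ z=0\ \text{ or }\ z=\min(n_t,\lfloor v_j\rfloor)\text{ for some }j\in[K]\Big\}.$$

These records are valid under $w'$, with the union of $z$ largest groups as a witness. If $1\le z^*\le n_t$, then $z=\min(n_t,\lfloor\langle z^*\rangle\rfloor)$ lies in $[z^*,(1+\delta)z^*]$. Therefore:

$$\text{under }w',\text{ the record of any union of class-}t\text{ groups is }(1+\delta)\text{-dominated by a record of }R_{q,t}. \tag{3}$$

**Lemma 4.** *The tables $R_{q,t}$, the class sizes, and the records $\mathrm{rec}([q])$ can be computed for all $q\in Q$ and $t\in[K]$ in total time $O(p+K^3)$.*

*Proof.* Call an original group *small* if it has at most $K$ coordinates, and *large* otherwise. There are at most $p/K$ large groups.

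Sweep $q$ from $0$ to $p$. Maintain $\mathrm{rec}([q])$ and the residual weight and cardinality of every group. For $t,k\in[K]$, also maintain the number of small groups whose residual has class $t$ and cardinality $k$. Each step changes one group, so it takes constant time.

At each cut point, write out a triple (class, cardinality, multiplicity) for each nonzero counter and for each large group with a nonempty residual. The total time and number of triples are

$$O\big(|Q|\,(K^2+p/K)\big)=O(p+K^3).$$

Radix sort all triples together by cut point, class, and decreasing cardinality. For each $(q,t)$, one scan through its triples then gives $F_t(z)$ at the at most $K+1$ required values of $z$. These steps also take $O(p+K^3)$ time. ∎

### 3.3. Merging the summaries

We merge the class tables along a complete binary tree whose leaves are the classes $1,\dots,K$ in order. The system at a node consists of the residual groups in its classes, with weights $w'$. For a node covering $h$ classes, set

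$$\theta_h=\min\{h\delta,\ 1/(h\delta)\},$$

and let $\eta_h$ be the largest power of two that is at most $\delta\theta_h^{1/8}$. As $h$ ranges over the powers of two, $\theta_h$ takes each value $2^{-j}$ at most twice. Hence

$$\sum_h\eta_h\le\frac{2\delta}{1-2^{-1/8}}<25\delta,\qquad\sum_h\theta_h^{1/2}=O(1). \tag{4}$$

> **Algorithm 2** Bilevel projection for all budgets
>
> **function** ALLBUDGETS$(x,\varepsilon)$
> 1. Sort the weights. Compute $Q$ and all class tables.
> 2. For each $q\in Q$, place $R_{q,t}$ at leaf $t$. At a node covering $h$ classes, whose children have tables $R'$ and $R''$, compute TRIM$(R'+R'',\eta_h)$. Each sum keeps pointers to its summands. Call the root table $R_q$.
> 3. Return TRIM$\big(\bigcup_{q\in Q}(R_q+\{\mathrm{rec}([q])\}),\ \delta\big)$, computed in the original system with weights $w$.

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $L=\log_2(p/\varepsilon)$. Let $x$ have integer entries of $O(L)$ bits, and let the groups form any partition of $[p]$. In time $O(p+(L/\varepsilon)^5)$,* ALLBUDGETS *returns $O(L/\varepsilon^2)$ records that represent an $\varepsilon$-complete list. Given any $(s_1,s_2)$, one scan of these records selects a support $\widehat\Omega$ with*

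$$|\widehat\Omega|\le s_1,\qquad\mathbb G_2(\widehat\Omega)\le s_2,\qquad\|x-x_{\widehat\Omega}\|_2^2\le(1+\varepsilon)\,OPT(s_1,s_2).$$

*This support can be written out in $O(p+L/\varepsilon)$ time.*

*Proof.* **Accuracy.** By Lemma 2, the records of $R_q$ are valid under $w'$. Since $w\le w'$, adding $\mathrm{rec}([q])$ gives records that are valid in the original system. So the output consists of $O(L/\delta^2)$ valid records.

Let $X$ be an optimal discarded set for $(s_1,s_2)$, and take $q$ and $Y$ from Lemma 3. The record of $Y$ is the sum of the records of its parts in the different classes. By (3), Lemma 2 and (4), some record of $R_q$ dominates the $w'$-record of $Y$ with factor

$$(1+\delta)\prod_h(1+2\eta_h)\le(1+\delta)e^{50\delta}.$$

Lemma 3 and the passage from $w$ to $w'$ each cost a further factor $1+\delta$. The last trim costs $1+2\delta$. Thus some output record dominates $\mathrm{rec}(X)$ with factor at most $e^{55\delta}\le e^{\varepsilon/2}\le1+\varepsilon$.

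Select the cheapest output record with $z_1\ge p-s_1$ and $z_2\ge n-s_2$. By (2), the complement of any witness of this record has the stated properties.

**Running time.** We first show that nodes covering few classes have smaller tables than Lemma 2 suggests. Consider a node covering classes $t,\dots,t+h-1$. Every record $(a;z_1,z_2)$ formed there satisfies

$$a\le e^{25\delta}z_2\,v_{t+h-1}.$$

Indeed, at a leaf the cost is $z_2$ times the class weight, and a bound of this form is preserved by addition. A trim with parameter $\eta$ multiplies the leader's cost by at most $1+\eta$ and does not lower $z_2$. The inequality now follows from (4).

On the other hand, $C_2(z_2)\ge z_2v_t\ge e^{-h\delta}z_2v_{t+h-1}$. Together with Lemma 1, this gives

$$(1-26h\delta)\,a\le C_2(z_2)\le a.$$

Fix the first two indices of a cell, which can be done in $O(L/\eta_h)$ ways. Since $\eta_h\le\delta$, the third index then takes only $O(\min\{1,h\delta\}/\eta_h)$ values. So the table at the node has size

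$$O\big(L\,\eta_h^{-2}\min\{1,h\delta\}\big).$$

This bound also holds at the leaves, whose tables have at most $K+1$ records.

There are $K/h=O(L/(h\delta))$ nodes covering $h$ classes, and $\eta_{h/2}=\Theta(\eta_h)$. The number of pairwise sums formed at these nodes is therefore

$$O\!\left(\frac{L}{h\delta}\cdot\frac{L^2\min\{1,h\delta\}^2}{\delta^4\,\theta_h^{1/2}}\right)=O\big(L^3\delta^{-4}\theta_h^{1/2}\big).$$

By (4), each cut point requires $O(L^3\delta^{-4})$ sums. Each sum is processed in $O(L)$ time: we evaluate $C_2$ by binary search in prefix sums over the node's classes, and we locate the cell in a balanced search tree. Since $|Q|\le K+1$, Step 2 takes $O((L/\delta)^5)$ time.

Step 1 takes $O(p+K^3)$ time by Lemma 4. Step 3 radix sorts the original group weights to tabulate $C_2$, and then spends $O(L)$ time per root record. Both steps fit within the stated bound.

**Writing out a support.** Follow the pointers from an output record $(a;z_1,z_2)$. They lead to a cut point $q$ and to one record in each class table. Let $B$ be the union of $[q]$ and the witnesses of these class records. Bucketing the residual groups by class and applying selection finds $B$ in $O(p+K)$ time.

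Trimming never changes the leader's first count, so $|B|=z_1$. By the last assertion of Lemma 2, applied up the tree and in Step 3, some witness of the output record is obtained from $B$ by adding whole groups. The groups are disjoint. Hence the cheapest way to reach the count $z_2$ by adding whole groups is to take, among the groups $G\not\subseteq B$, the $\max\{0,z_2-z_2(B)\}$ with the smallest $w(G\setminus B)$. This choice also gives a witness, and selection finds it in $O(p)$ time. ∎

If $\varepsilon\ge p^{-1/5}\log p$, then $L=O(\log p)$ and the running time is $O(p)$. For a single pair of budgets, a preliminary rounding removes the dependence on precision.

**Corollary 1.** *Let $x\in\mathbb R^p$, and assume that real arithmetic, comparisons and rounding to integers take unit time. For any partition, any $0<\varepsilon\le1/2$ and any given $(s_1,s_2)$, a feasible support with error at most $(1+\varepsilon)OPT$ can be found in $O(p+(L/\varepsilon)^5)$ time.*

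*Proof.* We may assume $s_1\le p$ and $s_2\le n$. Let $T_1$ be the weight of the $p-s_1$ lightest coordinates, and $T_2$ the weight of the $n-s_2$ lightest groups. Both are found in $O(p)$ time, and both are lower bounds on $OPT$. Discarding these coordinates and groups together is feasible. So $T=T_1+T_2$ satisfies $T/2\le OPT\le T$. If $T=0$, this solution is optimal.

Otherwise, set $\rho=\varepsilon/3$, $u=\rho T/(2p)$, and

$$\tilde w_i=\min\{\lceil w_i/u\rceil,\ \lceil7p/\rho\rceil\}.$$

These weights have $O(L)$ bits, and their optimum is at most $OPT/u+p\le3p/\rho$. Run Algorithm 2 on them with accuracy $\rho$. The resulting discarded set $X$ has $\tilde w(X)\le6p/\rho$, so it contains no coordinate whose weight was capped. Therefore

$$w(X)\le u\,\tilde w(X)\le(1+\rho)(OPT+up)\le(1+\rho)^2OPT\le(1+\varepsilon)OPT.\qquad∎$$

## 4. MULTILEVEL FEATURE SELECTION

Groups may themselves be organized into larger groups, with a budget at every level. Lemma 2 applies to this setting directly.

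Build a binary tree with leaf set $[p]$ in which every group, at every level, is the leaf set of some node. To do so, join the subgroups of each group by a balanced binary tree, and join the groups of $\mathcal G_d$ in the same way. The height is less than $\Delta=d\lceil\log_2p\rceil+1$. We identify a node with its leaf set $J$. Its system consists of all groups contained in $J$.

> **Algorithm 3** Multilevel projection for all budgets
>
> **function** MULTILEVEL$(x,\varepsilon)$
> 1. Let $\eta$ and $\eta'$ be the largest powers of two that are at most $\varepsilon/(4d\Delta)$ and $\varepsilon/(4d)$, respectively.
> 2. At each leaf $J$, set $R_J=\{\mathrm{rec}(\emptyset),\mathrm{rec}(J)\}$.
> 3. At each node $J$ with children $J'$ and $J''$, set $R_J=$ TRIM$\big((R_{J'}+R_{J''})\cup\{\mathrm{rec}(J)\},\ \eta\big)$.
> 4. Return TRIM$(R_{[p]},\eta')$.

**Theorem 2.** *Fix $d\ge2$. Let $0<\varepsilon\le1/2$, let the partitions be nested as in Section 2, and let $x$ have integer entries of $O(L)$ bits. In time $O(pL^{2d+2}/\varepsilon^{2d})$,* MULTILEVEL *returns $O(L/\varepsilon^d)$ records that represent an $\varepsilon$-complete list. For any budgets, one scan selects a feasible support with error at most $(1+\varepsilon)OPT(s)$. It can be written out in $O(pL)$ time.*

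*Proof.* All records are valid by Lemma 2. We claim that, at a node $J$ of height $k$, the record of every $X\subseteq J$ is $(1+d\eta)^k$-dominated by a record of $R_J$. This is clear at the leaves.

At an internal node, every group contained in $J$ either equals $J$ or lies inside one child. So for $X\ne J$,

$$\mathrm{rec}(X)=\mathrm{rec}(X\cap J')+\mathrm{rec}(X\cap J'').$$

The record of $X=J$ is inserted explicitly. The claim follows by induction and Lemma 2.

After Step 4, the domination factor is at most $e^{d\eta\Delta+d\eta'}\le e^{\varepsilon/2}\le1+\varepsilon$, and there are $O(L/\varepsilon^d)$ records. For given budgets, select the cheapest record whose counts satisfy (2).

Merging sorted lists of group weights tabulates the functions $C_\ell$ at all nodes in $O(p\Delta)$ time. With the cells stored in an array, each pairwise sum then takes constant time to process. There are $p-1$ internal nodes, and each forms $O(L^2\eta^{-2d})=O(L^{2d+2}/\varepsilon^{2d})$ sums.

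To write out a support, follow the pointers down the tree, and then carry out the padding of Lemma 2 from the bottom up. This takes $O(|J|)$ time at node $J$, and $O(p\Delta)=O(pL)$ time overall. ∎

## 5. OPTIMALITY OF THE LIST SIZE

We now show that the lists in Theorems 1 and 2 cannot be made shorter by more than a constant factor in the worst case, whatever the running time. The construction uses groups of unequal sizes.

**Theorem 3.** *Fix $d\ge2$, and suppose $p\ge2$ and $(\log_2p)/p\le\varepsilon\le1/(2d^3)$. There are nested partitions and a vector with integer entries of $O(\log p)$ bits for which every $\varepsilon$-complete list has at least*

$$\left\lfloor\frac1{2d^3\varepsilon}\right\rfloor^d\lfloor\log_2p\rfloor=\Omega(L/\varepsilon^d)$$

*supports.*

*Proof.* Let $m=\lfloor1/(2d^3\varepsilon)\rfloor$ and $S=\lfloor\log_2p\rfloor$, so that $dmS<p$. For each *type* $\ell\in[d]$ and *scale* $i\in\{0,\dots,S-1\}$, create $m$ coordinates of value $\ell2^i$. The remaining coordinates are *anchors*, of value $dp^2$.

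At each level $k\ge2$, one group consists of the anchors and all coordinates of type less than $k$. Every other coordinate forms a group by itself. These partitions are nested.

If $X$ contains no anchor, then $z_k(X)$ is the number of its coordinates of type at least $k$. Write $\ell(c)$ and $i(c)$ for the type and scale of a coordinate $c$. Since $\sum_{k\le\ell}(2k-1)=\ell^2$, we have for every $i$

$$w(X)=4^i\sum_{k=1}^d(2k-1)\,z_k(X)+\sum_{c\in X}\ell(c)^2\big(4^{i(c)}-4^i\big). \tag{5}$$

For a scale $i$ and $b\in[m]^d$, let $X_{i,b}$ consist of all coordinates of scale below $i$, together with $b_\ell$ coordinates of type $\ell$ and scale $i$ for each $\ell$. This set minimizes the last sum in (5). Its weight satisfies

$$w(X_{i,b})\le\tfrac43\,md^3\,4^i<4^i/\varepsilon.$$

Choose the budgets for which $X_{i,b}$ meets (2) with equality. An $\varepsilon$-complete list contains a support whose complement $X$ satisfies

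$$z_k(X)\ge z_k(X_{i,b})\ \text{ for all }k,\qquad w(X)\le(1+\varepsilon)w(X_{i,b})<w(X_{i,b})+4^i.$$

An anchor weighs more than twice the total weight of the non-anchors, so $X$ contains no anchor. By (5), a strict inequality in any count would give $w(X)\ge w(X_{i,b})+4^i$. Hence all the counts are equal, and $X$ has exactly $im+b_\ell$ coordinates of each type $\ell$.

These numbers determine $(i,b)$. So the $Sm^d$ choices of $(i,b)$ require distinct supports. Finally, $L=\Theta(\log p)$ in the stated range of $\varepsilon$. ∎

It remains open whether the exponent 5 in Theorem 1 can be lowered, and whether linear time is possible for three or more levels.
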